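\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[title]{appendix}
\usepackage{natbib}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\pto}{\overset{P}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\im}{\mathrm{i}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\title{Marginal Exposure Effects in a Large Network:\\ An Elementary Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Chen and Sasaki (2025) that their GMM estimator of marginal exposure effects has a stable mixed normal limit. The original proof establishes $\psi$-dependence of the moments and then invokes limit theorems for network-dependent data. We use instead that the first-stage moments are independent given the common shocks, and that the second-stage moments are independent and centered once the treatments are also given. Two applications of Lyapunov's bound and one variance calculation then yield the limit, under weaker moment and network conditions. We also give a short proof of the identification formula for the marginal exposure response.
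\end{abstract}

\section{Introduction}

Inference on causal effects from a single network often rests on the theory of $\psi$-dependence of \citet[hereafter KMS]{KMS}; see, for example, \citet{Leung} and \citet{HY}. \citet[hereafter CS]{CS} bring this theory to a model in which treatments are chosen in a game of incomplete information and outcomes respond to the treatments of neighbors. They identify the marginal exposure response (CS Theorem~3.2). Their main theorem (CS Theorem~5.2) states that a generalized method of moments (GMM) estimator of its parameters converges stably to a mixed normal law.

The proof in CS carries $\psi$-dependence from treatments to outcomes, exposures and moments through four propositions, a lemma and two corollaries. It then applies the uniform law of large numbers of \citet{Sasaki}, the central limit theorem of KMS, which is proved by Stein's method, and stable versions of the Cram\'er--Wold and Slutsky theorems.

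We show that a limit theorem for independent variables suffices. Each treatment is determined by public information and the node's own shock. Revealing all treatments therefore leaves the shocks independent, and it fixes every exposure. The second-stage moments are then independent and centered. The network affects only their conditional variance, and a second-moment bound shows that this variance settles down. Since the model is just identified, the weight matrix drops out as well. The only outside results we use are textbook ones, such as the contraction principle and L\'evy's continuity theorem.

Our assumptions follow from those of CS. We need three moments where they need more than four, and we allow local neighborhoods of average size $o(n)$ where they need $o(\sqrt n)$. We also settle two questions of uniformity in $n$ that the original proof leaves implicit. One concerns continuity of the Jacobian (Lemma~\ref{lem:jac}). The other concerns ties among minimizers and is discussed after Theorem~\ref{thm:main}.

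The ingredients have precedents. Conditional independence of choices is a standard feature of incomplete-information games \citep{LLL,Xu}. The closest treatment models are those of \citet{Kim} and \citet{LV}. There, spillovers onto outcomes run through equilibrium expectations, whereas in CS they run through the neighbors' realized treatments. Adding a conditionally normal second-phase sum to a normal first-phase sum is a device from survey sampling \citep{CR}. Conditioning on the treatment vector is used for networks with unconfounded treatment by \citet{vdL}, \citet{Chin} and \citet{OSDV}. Locating a consistent root by a local inversion argument is classical \citep{Foutz}. Our contribution is to show that these devices cover the endogenous treatments of CS and replace their dependence theory.

The identification formula is in substance a case of \citet[Theorem~3.1]{LS}, who call its denominator the index of the treatment. We derive it from a single finite-difference identity.

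Sections~\ref{sec:setup}--\ref{sec:est} cover the model, identification and the estimator. Section~\ref{sec:theory} states the limit theory and compares its assumptions with those of CS, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Setup}\label{sec:setup}

For each node $i=1,\dots,n$ we observe an outcome $Y_i$, covariates $X_i$, a binary treatment $D_i$ and exogenous variables $Z_i$. Boldface letters collect a variable over nodes. The undirected network has adjacency matrix $A$ with row-normalized version $\widetilde A$. Let $N(i,s)$ be the set of nodes within distance $s$ of $i$, and let $N_i=N(i,K)$ for a fixed $K$. We use the Euclidean norm for vectors and the operator norm for matrices.

\subsection{Outcome Production}

Treatments affect node $i$ through an exposure $T_i=T_i(\mathbf D_{N_i})$, where the map $T_i(\cdot)$ is determined by the network. The potential outcome at exposure $\tau$ is $Y_i(\tau)$, and $Y_i=Y_i(T_i)$.

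\subsection{Treatment Choice}

Let $F(u)=1/(1+e^{-u})$ and $|\lambda|<4$. The equilibrium indices $u_i$, propensity scores $P_i$ and treatments satisfy
\begin{equation}\label{eq:eq}
u_i=Z_i'\beta_D+\lambda\sum_j\widetilde A_{ij}F(u_j),\qquad P_i=F(u_i),\qquad D_i=\one\{V_i\le P_i\},
\end{equation}
where $V_i$ is the private shock of node $i$, transformed to be uniform on $[0,1]$. Since $F'\le1/4$, the right side of the first equation is a contraction in $\mathbf u$ for the maximum norm. The solution is therefore unique, and by the implicit function theorem it is smooth in $(\beta_D,\lambda)$.

\section{Identification}\label{sec:id}

Fix the network, a node $i$, an exposure $t$ and a covariate value $\mathbf x$.

\begin{asm}[Instruments]\label{asm:iv}
Given $\mathbf X$, the $V_j$ are independent and uniform, $Y_i(t)$ is integrable, and $(Y_i(t),\mathbf V)$ is independent of $\mathbf Z$.
\end{asm}

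These are the parts of CS Assumptions~2.1 and~3.2 that we need. The marginal exposure response and the observable regression are
\[
m(v)=E[Y_i(t)\mid \mathbf X=\mathbf x,\mathbf V_{N_i}=v],\qquad
M(p)=E[\one\{T_i=t\}Y_i\mid \mathbf X=\mathbf x,\mathbf P_{N_i}=p].
\]
For $d\in\{0,1\}^{N_i}$ put $\chi(d)=(-1)^{\#\{j:d_j=0\}}$, and let $\kappa=\sum_{d:T_i(d)=t}\chi(d)$. Write $\partial M$ for the mixed derivative of $M$, taken once in each coordinate and understood as the limit of mixed difference quotients.

\begin{thm}[Identification]\label{thm:id}
Under Assumption~\ref{asm:iv}, $M$ has a continuous version, and
\[
\partial M(p)=\kappa\, m(p)
\]
at every $p\in(0,1)^{N_i}$ at which $m$ is continuous. Without continuity, the identity holds for almost every $p$ when the quotients are taken over cubes.
\end{thm}

\noindent Appendix~\ref{app:id} contains the proof.

Dividing by $\kappa$ gives CS Theorem~3.2. Their ratio presupposes that $\kappa\ne0$, and it is observable on the interior of the conditional support of $\mathbf P_{N_i}$.

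\section{Estimation}\label{sec:est}

Let $\cC_n$ be the $\sigma$-field of common shocks, which determines $(A,\mathbf X,\mathbf Z)$, and let $\cC$ be a $\sigma$-field contained in every $\cC_n$. A subscript $n$ on $E$, $\Pr$, $\Var$ or $\Cov$ means conditioning on $\cC_n$.

\begin{asm}[Model]\label{asm:model}
\begin{itemize}
\item[]
\item[(i)] The first coordinate of $T_i$ is $D_i$, and $Y_i(\tau)=(X_i',V_i)\gamma_0^\tau+e_i^\tau$.
\item[(ii)] Given $\cC_n$, the vectors $(V_i,(e_i^\tau)_\tau)$ are independent across $i$, each $V_i$ is uniform, and $E_n[e_i^\tau\mid V_i]=0$.
\end{itemize}
\end{asm}

This is the model of CS Assumptions~2.1, 3.4 and~4.1, taken conditionally on $\cC_n$ as in their Section~5. CS state the independence across nodes just before their Proposition~5.2 and use it in their Lemma~A.1.

Fix two exposures $t,t'$. The parameter $\beta$ stacks $(\beta_D,\lambda,\gamma^t,\gamma^{t'})$ and has true value $\beta_0$. It ranges over a set $\Theta$ on which $|\lambda|<4$. Let $u_i(\beta)$ and $P_i(\beta)$ solve \eqref{eq:eq} at $\beta$, and put $R_i^\tau(\beta)=\bigl(X_i',(P_i(\beta)+1-\tau_1)/2\bigr)'$. The moment vector $g_i(\beta)$ of CS stacks the logit score and the least-squares moments,
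\begin{equation}\label{eq:g}
\begin{aligned}
g_i^D(\beta)&=(D_i-P_i(\beta))\,\nabla_{(\beta_D,\lambda)}u_i(\beta),\\
g_i^\tau(\beta)&=2\,\one\{T_i=\tau\}\,R_i^\tau(\beta)\bigl(Y_i-R_i^\tau(\beta)'\gamma^\tau\bigr),\qquad \tau\in\{t,t'\}.
\end{aligned}
\end{equation}
It has the same dimension as $\beta$. With $\widehat g_n=n^{-1}\sum_ig_i$ and a positive definite matrix $\widehat\Xi_n$, the estimator is
\begin{equation}\label{eq:gmm}
\widehat\beta=\underset{\beta\in\Theta}{\arg\min}\ \widehat g_n(\beta)'\,\widehat\Xi_n\,\widehat g_n(\beta).
\end{equation}
Minimizers are always taken to be measurable. We write $\bar g_n=E_n\widehat g_n$, $\widehat G_n=\nabla\widehat g_n$ and $S_n=\sum_ig_i(\beta_0)$.

\section{Econometric Theory}\label{sec:theory}

\subsection{Network Properties}

Let $W_i=(Y_i,T_i)$, and let $\cD_n$ be generated by $\cC_n$ and $\mathbf D$. The argument rests on the following observation.

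\begin{lemma}[Independence in Two Stages]\label{lem:ind}
Let Assumption~\ref{asm:model} hold.
\begin{itemize}
\item[(i)] Given $\cC_n$, the $g_i^D(\beta_0)$ are independent and centered.
\item[(ii)] Given $\cD_n$, the $W_i$ are independent, the law of $W_i$ depends on $\mathbf D$ only through $T_i$, and the $g_i^\tau(\beta_0)$ are centered.
\end{itemize}
\end{lemma}

It remains to restrict the dependence between pairs of exposures. Define
\[
\rho_{ij}=\sum_{\tau,\upsilon}\bigl|\Cov_n(\one\{T_i=\tau\},\one\{T_j=\upsilon\})\bigr|,\qquad \rho_n=\frac1{n^2}\sum_{i\ne j}\rho_{ij}.
\]

\begin{asm}[Network]\label{asm:net}
$\rho_n\pto0$.
\end{asm}

We always have $\rho_{ij}\le2$. If $N_i$ and $N_j$ are disjoint, then $T_i$ and $T_j$ involve different shocks and $\rho_{ij}=0$. Hence
\begin{equation}\label{eq:rho}
\rho_n\le\frac2{n^2}\sum_i|N(i,2K)|,
\end{equation}
and the assumption holds whenever the average $2K$-neighborhood has size $o_P(n)$.

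\begin{lemma}[Law of Large Numbers]\label{lem:lln}
Let Assumptions~\ref{asm:model} and~\ref{asm:net} hold. If each $\xi_i$ is determined by $W_i$ and $\cC_n$, and $\max_iE_n|\xi_i|^{3/2}=O_P(1)$, then $n^{-1}\sum_i(\xi_i-E_n\xi_i)\pto0$.
\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{app:net}.

\subsection{Asymptotic Properties}

\begin{asm}[Regularity]\label{asm:reg}
\begin{itemize}
\item[]
\item[(i)] $\Theta$ is compact and contains an open ball $\cB$ centered at $\beta_0$. There is a constant $L$ such that $g_i$ is $L$-Lipschitz on $\Theta$ for all $n$, $i$ and all data values in the support.
\item[(ii)] $\max_iE_n\|g_i(\beta_0)\|^3=O_P(1)$.
\item[(iii)] $\sup_{\cB}\|\widehat G_n-G_n\|\pto0$ for some $\cC_n$-measurable function $G_n$.
\item[(iv)] $G_n(\beta_0)\pto G_0$ and $n^{-1}\Var_n(S_n)\pto\Omega_{g,0}$, where both limits are $\cC$-measurable and almost surely invertible.
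\end{itemize}
\end{asm}

\begin{prop}\label{prop:CS}
The hypotheses of CS Theorem~5.2 imply Assumptions~\ref{asm:net} and~\ref{asm:reg}.
\end{prop}

\noindent Appendix~\ref{app:net} verifies this. We can now state the main theorem. Convergence $\cC$-stably means convergence in distribution under $\Pr(\cdot\mid U)$ for every $U\in\cC$ of positive probability.

\begin{thm}[Stable Asymptotic Normality]\label{thm:main}
Under Assumptions~\ref{asm:model}, \ref{asm:net} and~\ref{asm:reg}, problem \eqref{eq:gmm} has a sequence of minimizers such that
\begin{equation}\label{eq:main}
\sqrt n(\widehat\beta-\beta_0)\dto\Omega_{\beta,0}^{1/2}\mathcal Z\quad(\cC\text{-stably}),\qquad \Omega_{\beta,0}=G_0^{-1}\Omega_{g,0}(G_0')^{-1},
\end{equation}
where $\mathcal Z\sim N(0,I)$ is independent of $\cC$. Every sequence of minimizers satisfies \eqref{eq:main} if either
\begin{itemize}
\item[(a)] the minimizer is unique with probability tending to one, or
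\item[(b)] $\beta_0$ is well separated: $1/\inf\{\|\bar g_n(\beta)\|:\beta\in\Theta,\ \|\beta-\beta_0\|\ge\epsilon\}=O_P(1)$ for each $\epsilon>0$.
\end{itemize}
\end{thm}

\noindent Appendix~\ref{app:asy} contains the proof.

Because $G_0$ is square, $(G_0'\Xi_0G_0)^{-1}G_0'\Xi_0=G_0^{-1}$ for any positive definite $\Xi_0$. Thus $\Omega_{\beta,0}$ is the sandwich matrix of CS, and \eqref{eq:main} is the conclusion of CS Theorem~5.2.

Cases (a) and (b) cover the two ways of reading that theorem. If the $\arg\min$ in \eqref{eq:gmm} denotes a single point, case (a) applies and no global identification condition is needed. If ties are allowed and broken arbitrarily, case (b) is the identification condition in the form that CS use. Their consistency proof bounds the population criterion $\bar g_n'\Xi_n\bar g_n$ away from zero outside each ball around $\beta_0$, by a constant that does not depend on $n$. This implies (b), since their $\Xi_n$ converges. The uniformity cannot be dropped. Appendix~\ref{app:aux} gives a design in which $\beta_0$ is the only zero of $\bar g_n$ for all large $n$, and yet some sequence of minimizers is inconsistent.

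The same argument shows that the network HAC estimator used by CS can be replaced by the ordinary sandwich estimator.

\begin{cor}[Standard Errors]\label{cor:se}
Under the same assumptions, let $\widehat\beta$ be a sequence of minimizers satisfying \eqref{eq:main}. Let $\widehat\Omega_\beta=\widehat G_n^{-1}\bigl(n^{-1}\sum_ig_ig_i'\bigr)(\widehat G_n')^{-1}$, evaluated at $\widehat\beta$. Then $\widehat\Omega_\beta\pto\Omega_{\beta,0}$ and $\widehat\Omega_\beta^{-1/2}\sqrt n(\widehat\beta-\beta_0)\dto N(0,I)$.
\end{cor}

\section{Conclusion}\label{sec:conc}

Given the common shocks, all dependence across nodes in the model of CS passes through the treatment vector. Conditioning on that vector reduces their limit theorem to the independent case. The reduction uses their assumption that shocks are independent across nodes. An extension to correlated outcome errors would again call for a theory such as that of KMS.

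\begin{appendices}
\section{Proofs and Auxiliary Results}

\subsection{Proof for the Identification Result}\label{app:id}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:id}}]
By Assumption~\ref{asm:iv}, a version of $M$ is
\[
M(p)=\int_{[0,1]^{N_i}}\one\bigl\{T_i\bigl((\one\{v_j\le p_j\})_{j\in N_i}\bigr)=t\bigr\}\,m(v)\,dv,
\]
which is continuous by dominated convergence. Take a box $Q=\prod_j(p_j,p_j+h_j]$ in the unit cube, with corners $p^d=(p_j+d_jh_j)_j$. We claim that
\begin{equation}\label{eq:box}
\sum_d\chi(d)M(p^d)=\kappa\int_Qm(v)\,dv.
\end{equation}
Compare the coefficients of $m(v)$. If $v\in Q$, then $\one\{v_j\le p^d_j\}=d_j$ for all $j$, so the coefficient on the left is $\kappa$. If $v_j\notin(p_j,p_j+h_j]$ for some $j$, then flipping $d_j$ changes only the sign $\chi(d)$, so the terms cancel in pairs. This proves \eqref{eq:box}. Now divide by the volume of $Q$ and let its sides shrink. The right side tends to $\kappa m(p)$ at continuity points of $m$, and almost everywhere along cubes by Lebesgue's differentiation theorem.
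\end{proof}

\subsection{Proofs for the Network Properties}\label{app:net}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ind}}]
Condition on $\cC_n$. The $P_i$ are then constants, so the $D_i=\one\{V_i\le P_i\}$ are independent with means $P_i$. This gives (i).

The event $\{\mathbf D=\mathbf d\}$ restricts each $V_i$ separately to an interval. A product law conditioned on a product set is a product law. Given $\cD_n$, the nodes' shocks are therefore independent, and the shocks of node $i$ have their law given $D_i$ alone. Moreover, $W_i$ is a function of these shocks and of $T_i$, which is now fixed and records $D_i$. This proves the first two claims of (ii). Finally, on $\{T_i=\tau\}$ the conditional means of $V_i$ and $e_i^\tau$ are $(P_i+1-\tau_1)/2$ and $0$. Hence
\begin{equation}\label{eq:mean}
E[Y_i\mid\cD_n]=R_i^\tau(\beta_0)'\gamma_0^\tau\quad\text{on }\{T_i=\tau\},
\end{equation}
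which is the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lln}}]
Suppose first that $|\xi_i|\le b$ for all $i$. By Lemma~\ref{lem:ind}(ii), $E[\xi_i\mid\cD_n]$ is determined by $T_i$ and $\cC_n$, and for $i\ne j$,
\[
|\Cov_n(\xi_i,\xi_j)|=\bigl|\Cov_n\bigl(E[\xi_i\mid\cD_n],E[\xi_j\mid\cD_n]\bigr)\bigr|\le b^2\rho_{ij}.
\]
In general, apply this to $\xi_i\one\{|\xi_i|\le b\}$ and bound the remainder by $b^{-1/2}|\xi_i|^{3/2}$ to obtain
\[
E_n\Bigl|\frac1n\sum_i(\xi_i-E_n\xi_i)\Bigr|\le b\,(n^{-1}+\rho_n)^{1/2}+2b^{-1/2}\max_iE_n|\xi_i|^{3/2}.
\]
Let $n\to\infty$ and then $b\to\infty$, and use the conditional Markov inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:CS}}]
Assumption~\ref{asm:reg}(i) is CS Assumptions~5.1(iii), 5.1(v) and 5.2(iii). Parts (ii), (iii) and (iv) are contained in CS Assumption~5.2(i), (iv) and (v), respectively.

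CS Assumption~5.2(ii) requires a sum of nonnegative terms indexed by $s\ge0$ to vanish, for $k=1,2$. Keep only the term with $k=1$ and $s=0$. For a fixed unit vector $c$, some $p>4$ and some $m_n\to\infty$, it gives
\[
\frac{n\,(\theta^g_{n,0})^{1-3/p}}{\Var_n(c'S_n)^{3/2}}\ \inf_{\alpha>1}\Bigl(\frac1n\sum_i|N(i,m_n)|^\alpha\Bigr)^{1/\alpha}\to0\quad\text{a.s.}
\]
The dependence coefficient at distance zero is $\theta^g_{n,0}=1$ by the convention of KMS, from whom the condition is taken.\footnote{The conclusion is the same if one evaluates the formula in CS Corollary~A.1 at $s=0$. That formula gives $\theta^g_{n,0}\ge\max_iE_n\|T_i-T_i^{(0)}\|$, where $T_i^{(0)}$ is the exposure with all other nodes untreated. The $T_i^{(0)}$ are independent given $\cC_n$, and the exposure set in CS is finite. Hence $\rho_{ij}\le C\min(1,\theta^g_{n,0})\le C(\theta^g_{n,0})^{1-3/p}$ for a constant $C$, and this factor replaces the $2$ in \eqref{eq:rho}.} Since $\Var_n(c'S_n)=O_P(n)$, Jensen's inequality gives $n^{-1}\sum_i|N(i,2K)|=o_P(\sqrt n)$. By \eqref{eq:rho}, $\rho_n=o_P(n^{-1/2})$.
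\end{proof}

\subsection{Proofs for the Asymptotic Results}\label{app:asy}

We use Lyapunov's bound: independent centered variables $\xi_j$ with variances $\sigma_j^2$ satisfy
\begin{equation}\label{eq:lyap}
\Bigl|Ee^{\im\sum_j\xi_j}-e^{-\sum_j\sigma_j^2/2}\Bigr|\le\sum_jE|\xi_j|^3.
\end{equation}
To see this, apply Taylor's formula to $\xi_j$ and to a $N(0,\sigma_j^2)$ variable. It shows that $Ee^{\im\xi_j}$ and $e^{-\sigma_j^2/2}$ differ from $1-\sigma_j^2/2$ by at most $E|\xi_j|^3/6$ and $\sigma_j^3/3\le E|\xi_j|^3/3$, respectively. Then use $|\prod x_j-\prod y_j|\le\sum|x_j-y_j|$ on the unit disc.

We also use the following fact about the Jacobian.

\begin{lemma}\label{lem:jac}
Under Assumptions~\ref{asm:model} and~\ref{asm:reg}, $\sup_{\|\beta-\beta_0\|\le\delta_n}\|\widehat G_n(\beta)-G_0\|\pto0$ whenever $\delta_n\to0$.
\end{lemma}

This is immediate from Assumption~\ref{asm:reg}(iii)--(iv) if $G_n$ is continuous at $\beta_0$ uniformly in $n$, which is how the proof in CS uses their continuity condition. Appendix~\ref{app:aux} proves the lemma without assuming that uniformity.

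\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Step 1: the moments.} Fix a $\cC$-measurable vector $c$. Write $c'g_i(\beta_0)/\sqrt n=a_i+b_i$, where $a_i$ comes from $g_i^D$ and $b_i$ from $(g_i^t,g_i^{t'})$. Put
\[
H_1=\sum_ia_i,\quad H_2=\sum_ib_i,\quad v_1=\Var_n(H_1),\quad v_2=\Var_n(H_2),\quad \widehat v_2=\sum_iE[b_i^2\mid\cD_n].
\]
The sum $H_1$ is $\cD_n$-measurable. By Lemma~\ref{lem:ind}, $H_2$ has mean zero and variance $\widehat v_2$ given $\cD_n$. Therefore $v_2=E_n\widehat v_2$ and
\[
v_1+v_2=n^{-1}\Var_n(c'S_n)\pto c'\Omega_{g,0}c.
\]
The variable $\xi_i=nE[b_i^2\mid\cD_n]$ is determined by $T_i$ and $\cC_n$, and Jensen's inequality gives $E_n\xi_i^{3/2}\le\|c\|^3E_n\|g_i(\beta_0)\|^3$. So Lemma~\ref{lem:lln} yields $\widehat v_2-v_2\pto0$. Now apply \eqref{eq:lyap} to $H_2$ given $\cD_n$ and to $H_1$ given $\cC_n$:
\begin{align*}
\bigl|E_ne^{\im(H_1+H_2)}-e^{-(v_1+v_2)/2}\bigr|
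&\le E_n\bigl|E[e^{\im H_2}\mid\cD_n]-e^{-v_2/2}\bigr|+\bigl|E_ne^{\im H_1}-e^{-v_1/2}\bigr|\\
&\le E_n\bigl|e^{-\widehat v_2/2}-e^{-v_2/2}\bigr|+\sum_iE_n\bigl(|a_i|^3+|b_i|^3\bigr).
\end{align*}
The first term tends to zero in mean by bounded convergence, and the second is $O_P(n^{-1/2})$. Multiplying by $\one_U$ and using bounded convergence again, we get
\begin{equation}\label{eq:cf}
E\bigl[\one_Ue^{\im c'S_n/\sqrt n}\bigr]\to E\bigl[\one_Ue^{-c'\Omega_{g,0}c/2}\bigr]\qquad\text{for every }U\in\cC.
\end{equation}

\emph{Step 2: the estimator.} Since $E_nS_n=0$, Assumption~\ref{asm:reg}(iv) gives $\widehat g_n(\beta_0)=O_P(n^{-1/2})$. Consider the map $\beta\mapsto\beta-G_0^{-1}\widehat g_n(\beta)$ on the closed ball of radius $n^{-1/4}$ around $\beta_0$. With probability tending to one, it is $1/2$-Lipschitz by Lemma~\ref{lem:jac} and moves the center by less than half the radius. It then has a fixed point $\widetilde\beta$ in the ball, which is a zero of $\widehat g_n$. On this event the minimizers in \eqref{eq:gmm} are exactly the zeros of $\widehat g_n$. In particular, a consistent sequence of minimizers exists.

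Let $\widehat\beta$ be any consistent sequence of minimizers. Integrating $\widehat G_n$ along the segment from $\beta_0$ to $\widehat\beta$ and using Lemma~\ref{lem:jac}, we have $0=\widehat g_n(\beta_0)+(G_0+o_P(1))(\widehat\beta-\beta_0)$ with probability tending to one. Hence $\sqrt n(\widehat\beta-\beta_0)=-G_0^{-1}S_n/\sqrt n+o_P(1)$. For a $\cC$-measurable vector $s$, taking $c=-(G_0')^{-1}s$ in \eqref{eq:cf} gives
\begin{equation}\label{eq:cf2}
E\bigl[\one_Ue^{\im s'\sqrt n(\widehat\beta-\beta_0)}\bigr]\to E\bigl[\one_Ue^{-s'\Omega_{\beta,0}s/2}\bigr].
\end{equation}
With $s$ constant, L\'evy's continuity theorem under $\Pr(\cdot\mid U)$ yields \eqref{eq:main}. This proves the first assertion and case (a).

\emph{Step 3: case (b).} Since $\|g_i(\beta)\|\le\|g_i(\beta_0)\|+L\operatorname{diam}\Theta$, Lemma~\ref{lem:lln} gives $\widehat g_n(\beta)-\bar g_n(\beta)\pto0$ for each $\beta$. Both functions are $L$-Lipschitz, so a finite net of $\Theta$ makes the convergence uniform. Any minimizer $\widehat\beta$ is a zero of $\widehat g_n$ with probability tending to one, so $\bar g_n(\widehat\beta)\pto0$. By (b), $\widehat\beta$ is consistent, and Step~2 applies.
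\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:se}}]
By Lemma~\ref{lem:ind}, the $g_i(\beta_0)$ are centered and uncorrelated across $i$ given $\cC_n$. Lemma~\ref{lem:lln}, applied entrywise, therefore gives $n^{-1}\sum_ig_i(\beta_0)g_i(\beta_0)'\pto\Omega_{g,0}$. The Lipschitz bound lets us replace $\beta_0$ by $\widehat\beta$, and Lemma~\ref{lem:jac} gives $\widehat G_n(\widehat\beta)\pto G_0$. For the last claim, take $s=\Omega_{\beta,0}^{-1/2}a$ with $a$ constant in \eqref{eq:cf2}.
\end{proof}

\subsection{Auxiliary Results on Uniformity}\label{app:aux}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:jac}}]
Let $\cB$ have radius $2r$, and let $\cB'$ be the concentric open ball of radius $r$. Constants $C$ do not depend on $n$, $i$ or the data. We first show that $\bar G_n=E_n\widehat G_n=\nabla\bar g_n$ satisfies
\begin{equation}\label{eq:equi}
\|\bar G_n(\beta)-\bar G_n(\beta_0)\|\le C\|\beta-\beta_0\|\qquad\text{on }\cB'.
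\end{equation}
Write $u=u_i(\beta)$. Omitting zero columns, the Jacobian of $g_i^D$ is
\begin{equation}\label{eq:dg}
(D_i-P_i(\beta))\nabla^2u-F'(u)\nabla u\,\nabla u'.
\end{equation}
It has norm at most $L$ on $\cB$ for both values of $D_i$. Subtracting the two gives $\|\nabla^2u\|\le2L$, and hence $F'(u)\|\nabla u\|^2\le3L$. If $u$ vanishes somewhere in $\cB$, these bounds give $\|\nabla u\|\le C$ on $\cB$. Otherwise $u$ has constant sign, and a step of length $r$ from a point of $\cB'$ in the direction of steepest descent of $|u|$ gives $0\le|u|-r\|\nabla u\|+Lr^2$. In both cases $\|\nabla u\|\le C(1+|u|)$ on $\cB'$.

Since $|F''(u)|\le F'(u)\le e^{-|u|}$, the functions $P_i$, $\nabla P_i$ and $F'(u)\nabla u\,\nabla u'$ have derivatives bounded by $C$ on $\cB'$. Applying $E_n$ to \eqref{eq:dg} replaces $D_i$ by $P_i(\beta_0)$, so \eqref{eq:equi} holds for the first-stage rows. For the other rows, \eqref{eq:mean} gives
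\[
E_ng_i^\tau(\beta)=2\,{\Pr}_n(T_i=\tau)\,R_i^\tau(\beta)\bigl(R_i^\tau(\beta_0)'\gamma_0^\tau-R_i^\tau(\beta)'\gamma^\tau\bigr).
\]
If this probability is positive, the Lipschitz bound in $\gamma^\tau$ forces $2\|X_i\|^2\le L$. The expression is thus a polynomial in $(P_i(\beta),\gamma^\tau)$ with bounded coefficients, and its second derivatives in $\beta$ are bounded on $\cB'$. This proves \eqref{eq:equi}.

Now put $\Delta_n=\sup_{\cB}\|\widehat G_n-G_n\|$, so that $\sup_{\cB}\|\bar G_n-G_n\|\le E_n\Delta_n$. As $\|\widehat G_n\|\le L$, the $\cC_n$-measurable event $\{\sup_{\cB}\|G_n\|\le L+1\}$ has probability tending to one. On it $\Delta_n\le2L+1$, so $E_n\Delta_n\pto0$ by bounded convergence. The lemma follows from
\[
\|\widehat G_n(\beta)-G_0\|\le\Delta_n+2E_n\Delta_n+C\|\beta-\beta_0\|+\|G_n(\beta_0)-G_0\|.\qedhere
\]
\end{proof}

\paragraph{An inconsistent choice among tied minimizers.}
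This example supports the discussion after Theorem~\ref{thm:main} and is not used in any proof. Let the network consist of disjoint three-node paths, with any leftover nodes attached to the last path. Let $T_i$ record $D_i$ and whether some neighbor is treated. Take $X_i=1$ and $Y_i=e_i$, where the $e_i$ are uniform on $[-1,1]$ and independent of everything else. Take $Z_i=(1,z_i)'$, where $\mathbf z$ equals $(1,2,1)$ and $-(1,2,1)$ on alternate paths and $0$ on leftover nodes, plus independent noise uniform on $[n^{-2/3},2n^{-2/3}]$. Write $\beta_D=(a,b)'$ and let the true $(a,b,\lambda)$ be $(0,1,0)$.

The data and the component sizes are bounded, so the moment and dependence conditions hold. The matrices $-G_0$ and $\Omega_{g,0}$ are block diagonal. Their blocks are positively weighted Gram matrices of the limiting values of $(1,z_i,\sum_j\widetilde A_{ij}F(z_j))$ and of $R_i^\tau$. These values span, so both matrices are invertible. By \eqref{eq:equi}, $\beta_0$ is the only zero of $\bar g_n$ in a small fixed closed ball $\Theta_1$ around it for all large $n$.

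Set $\Theta=\Theta_1\cup\Theta_2$, where $\Theta_2$ consists of the points with
\[
b=0,\qquad \lambda\in[-3.9,0],\qquad a=F^{-1}(q)-\lambda q\ \text{ for some }q\in[\tfrac14,\tfrac12],\qquad \|\gamma^\tau\|\le1.
\]
On $\Theta_2$ every $P_i(\beta)$ equals $q$. With $w=\lambda q(1-q)$, we have
\[
\partial_au_i=\frac1{1-w},\qquad\partial_\lambda u_i=\frac q{1-w},\qquad\partial_b\mathbf u=(I-w\widetilde A)^{-1}\mathbf z.
\]
The average true propensity score exceeds $1/2$ by a quantity of order $n^{-2/3}$. For large $n$ the $a$-coordinate of $\bar g_n$ is therefore positive on $\Theta_2$, and $\beta_0$ is the only zero of $\bar g_n$ in $\Theta$.

However, the sample mean $\bar D$ lies in $[1/4,1/2]$ with probability tending to $1/2$. On that event take $q=\bar D$, and let $\gamma^\tau$ have slope zero and intercept equal to the mean outcome at exposure $\tau$. All sample moments then vanish except the $b$-score. For fixed $\lambda$, that score converges in probability to
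\[
\frac{2\,(F(1)-\frac12)(1+2w)+(F(2)-\frac12)(2+w)}{3(1-w^2)},\qquad w=\lambda/4.
\]
The numerator is positive at $\lambda=0$ and about $-0.049$ at $\lambda=-3.9$. By the intermediate value theorem, with probability at least $1/2-o(1)$ problem \eqref{eq:gmm} has a minimizer with $b=0$, although the true value is $b=1$.
\end{appendices}

\begin{thebibliography}{99}

\bibitem[Chen and Rao(2007)]{CR}
Chen, J. and J.~N.~K. Rao (2007). Asymptotic normality under two-phase sampling designs. \emph{Statistica Sinica} 17, 1047--1064.

\bibitem[Chen and Sasaki(2025)]{CS}
Chen, L. and Y. Sasaki (2025). Heterogeneous effects of endogenous treatments with interference and spillovers in a large network. arXiv:2512.14515.

\bibitem[Chin(2019)]{Chin}
Chin, A. (2019). Regression adjustments for estimating the global treatment effect in experiments with interference. \emph{Journal of Causal Inference} 7. arXiv:1808.08683.

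\bibitem[Foutz(1977)]{Foutz}
Foutz, R.~V. (1977). On the unique consistent solution to the likelihood equations. \emph{Journal of the American Statistical Association} 72, 147--148.

\bibitem[Hoshino and Yanagi(2024)]{HY}
Hoshino, T. and T. Yanagi (2024). Causal inference with noncompliance and unknown interference. \emph{Journal of the American Statistical Association} 119. arXiv:2108.07455.

\bibitem[Kim(2020)]{Kim}
Kim, B. (2020). Analysis of randomized experiments with network interference and noncompliance. arXiv:2012.13710.

\bibitem[Kojevnikov et~al.(2021)]{KMS}
Kojevnikov, D., V. Marmer, and K. Song (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.

\bibitem[Lee et~al.(2014)]{LLL}
Lee, L.-F., J. Li, and X. Lin (2014). Binary choice models with social network under heterogeneous rational expectations. \emph{Review of Economics and Statistics} 96, 402--417.

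\bibitem[Lee and Salani\'e(2018)]{LS}
Lee, S. and B. Salani\'e (2018). Identifying effects of multivalued treatments. \emph{Econometrica} 86, 1939--1963.

\bibitem[Leung(2022)]{Leung}
Leung, M.~P. (2022). Causal inference under approximate neighborhood interference. \emph{Econometrica} 90, 267--293.

\bibitem[Lin and Vella(2024)]{LV}
Lin, Z. and F. Vella (2024). Endogenous treatment models with social interactions: An application to the impact of exercise on self-esteem. arXiv:2408.13971.

\bibitem[Ogburn et~al.(2024)]{OSDV}
Ogburn, E.~L., O. Sofrygin, I. D\'iaz, and M.~J. van der Laan (2024). Causal inference for social network data. \emph{Journal of the American Statistical Association} 119. arXiv:1705.08527.

\bibitem[Sasaki(2025)]{Sasaki}
Sasaki, Y. (2025). GMM and M estimation under network dependence. arXiv:2503.00290.

\bibitem[van der Laan(2014)]{vdL}
van der Laan, M.~J. (2014). Causal inference for a population of causally connected units. \emph{Journal of Causal Inference} 2, 13--74.

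\bibitem[Xu(2018)]{Xu}
Xu, H. (2018). Social interactions in large networks: A game theoretic approach. \emph{International Economic Review} 59, 257--284.

\end{thebibliography}

\end{document}
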